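# Optimal fluctuation bounds for a general iterative algorithm for mixed equilibria, systems of generalized equilibria and fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of Hu, Ceng and Song for a common solution of finitely many mixed equilibrium problems, a system of generalized equilibria and countably many fixed point problems in a real Hilbert space. The limit is selected by $\mu A-\gamma f$, where $A$ is $\eta$-strongly monotone and $\kappa$-Lipschitz, $f$ is $l$-Lipschitz and $0<\gamma l<\mu\eta$. Put
$$p_*=\frac{\pi}{\arcsin(\eta/\kappa)-\arcsin(\gamma l/(\mu\kappa))}.$$
Suppose that a common solution exists and that the steps $\alpha_n$ tend to zero, are not summable, and are small relative to the weights and resolvent parameters. We prove that the iterates converge strongly and that, in every sufficiently sparse partition of the indices, only $O(\varepsilon^{-p_*})$ blocks have oscillation greater than $\varepsilon$. For steps of power type that are not too small, and other parameters converging at rate $O(1/n)$, the whole sequence has $O(\varepsilon^{-p_*})$ fluctuations of size $\varepsilon$. The bounds are independent of the dimension and require no error bound or compactness. Their order is optimal for every admissible choice of the constants.

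**MSC:** 47H09; 47J25; 47J20

**Keywords:** mixed equilibrium problem; nonexpansive mapping; viscosity approximation; fluctuation bound; metastability

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection and $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$. For $F:C\times C\to\mathbb R$ and a convex lower semicontinuous $\varphi:C\to\mathbb R$, the solution set of the mixed equilibrium problem is
$$\operatorname{MEP}(F,\varphi)=\{x\in C: F(x,y)+\varphi(y)-\varphi(x)\ge0\ \ \forall y\in C\}.$$
The usual assumptions are that, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

One also assumes one of the following:

- (B1) given $x\in H$ and $r>0$, some $y\in C$ satisfies $F(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set;
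- (B2) $C$ is bounded.

The resolvent $u=T_r^{(F,\varphi)}x$ is then the unique $u\in C$ with
$$F(u,y)+\varphi(y)-\varphi(u)+r^{-1}\langle y-u,u-x\rangle\ge0\qquad\forall y\in C.$$
We write $T_r^F$ when $\varphi=0$.

Ceng and Yao [3] considered the system of finding $x,y\in C$ such that
$$\begin{cases}\Theta_1(x,z)+\langle B_1y,z-x\rangle+\mu_1^{-1}\langle x-y,z-x\rangle\ge0,\\ \Theta_2(y,z)+\langle B_2x,z-y\rangle+\mu_2^{-1}\langle y-x,z-y\rangle\ge0\end{cases}\qquad\forall z\in C.$$
The first components of its solutions are the fixed points of
$$G=T^{\Theta_1}_{\mu_1}(I-\mu_1B_1)T^{\Theta_2}_{\mu_2}(I-\mu_2B_2).$$
Nonexpansive mappings $T_1,T_2,\ldots$ on $C$ are combined through the $W$-mappings [4]
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\qquad W_n=U_{n,1}.$$

Building on the methods of Halpern [5], Moudafi [7] and Yamada [8], Hu, Ceng and Song [1] proposed the algorithm
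$$\begin{cases}Z_nx_n=\sum_{m=1}^N\beta_{n,m}T^{(F_m,\varphi)}_{r_{n,m}}x_n,\\ y_n=\delta_nW_nGZ_nx_n+(1-\delta_n)Z_nx_n,\\ x_{n+1}=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_n\mu A)W_nGy_n].\end{cases}\tag{1.1}$$
Their Theorem 3.1 asserts strong convergence to the solution $x^*$ of
$$x^*\in\Omega,\qquad\langle(\mu A-\gamma f)x^*,z-x^*\rangle\ge0\quad\forall z\in\Omega,\tag{1.2}$$
where
$$\Omega=\bigcap_n\operatorname{Fix}(T_n)\cap\bigcap_m\operatorname{MEP}(F_m,\varphi)\cap\operatorname{Fix}(G).$$
It assumes that all four parameter families have bounded variation, that $\alpha_n,\delta_n\to0$, $\sum\alpha_n=\infty$ and $\liminf_n r_{n,m}>0$, and that
$$\mu<2\eta/\kappa^2,\qquad 0<\gamma l<1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$
The last expression is at most $\mu\eta$.

**Remark 1.1** That theorem also needs a lower bound on the weights, such as $\liminf_n\beta_{n,m}>0$. Take $C=[-1,1]$, $F_1=0$, $F_2(x,y)=x-y$, $\beta_{n,1}=1$, $\beta_{n,2}=0$, $T_n=A=I$ and $\mu=1$, and let $\varphi,\Theta_i,B_i,f$ vanish. Then $\Omega=\{1\}$, but $x_n\to0$.

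It is now understood that convergence of such schemes does not require bounded variation. See Aoyama and Kohsaka [9] for an abstract result, and Sulaver [10, 11] for schemes close to (1.1), including the condition $\alpha_n=o(r_n^2)$. We do not claim this qualitative point as new.

Less is known about how the iterates converge. No rate depends on the parameters alone, because a constraint mapping can be arbitrarily close to the identity. The rates in [10] therefore require a Hölder error bound. Without such an assumption, the available results are rates of metastability. They were obtained by Kohlenbach [12] for Halpern's iteration, by Körnlein [13] for the hybrid steepest descent method, and by Kohlenbach and Pinto [14] and Firmino and Leuştean [15] for viscosity methods.

A stronger kind of information is a bound on the number of fluctuations; see [16] for a comparison of these notions. Let $\mathcal N(\varepsilon)$ be the supremum of the numbers $J$ for which there are indices
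$$n_1<n_1'\le n_2<n_2'\le\dots\le n_J<n_J'\quad\text{with}\quad\|x_{n_j'}-x_{n_j}\|>\varepsilon\ \text{ for all }j.$$
Such bounds are known for linear ergodic averages [17, 18]. For constant $f$ and $A=I$, Halpern's argument [5, 12] bounds the fluctuations of the *implicit* path, since the distance to the anchor is monotone along it. That argument does not extend to a general $\mu A-\gamma f$, which need not be a gradient. To our knowledge, no uniform fluctuation bound is known for the explicit nonlinear viscosity or hybrid steepest descent iteration. This leads to three questions.

**Question 1** Can the convergence theorem for (1.1) be strengthened to a uniform polynomial bound on oscillations, with no additional assumption on the operators?

**Question 2** For the usual step sizes, is $\mathcal N(\varepsilon)$ itself bounded independently of the problem?

**Question 3** What is the best exponent, and how does it depend on $\eta,\kappa,\mu,\gamma,l$?

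Theorem 3.1 answers the first question for sparse partitions, under weaker hypotheses than those of [1] as corrected in Remark 1.1. Theorems 3.2 and 3.3 answer the second for $\alpha_n=a(n+n_0)^{-\theta}$, when the other parameters converge at rate $O(1/n)$. The worst-case order is exactly $\varepsilon^{-p_*}$ if $0<\theta<1$, or if $\theta=1$ and $a(\mu\eta-\gamma l)>1/p_*$. In the remaining case $\theta=1$, the critical exponent is $1/(a(\mu\eta-\gamma l))$; we do not decide whether it is attained. Theorem 3.4 gives the lower bounds and shows that sparseness cannot be dropped from Theorem 3.1.

The main tool is Lemma 2.4, an inequality for solutions of variational inequalities over nested convex sets. Its closest relative is Feischl's quasi-orthogonality theorem [19], which gives a sublinear bound for linear problems over nested subspaces. Our proof uses the sectoriality of a one-sided fractional difference (compare [20]) as a multiplier, in the spirit of Zames and Falb [21]. We also use the standard splitting into long and short variations [22].

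## 2 Preliminaries

We use the following hypotheses.

**(H1)** $F_1,\dots,F_N,\Theta_1,\Theta_2$ satisfy (A1)–(A4). The function $\varphi$ is convex and lower semicontinuous, and each $(F_m,\varphi)$ satisfies (B1) or (B2). Each $B_i:C\to H$ is $\zeta_i$-inverse-strongly monotone, and $0<\mu_i<2\zeta_i$. Each $T_n:C\to C$ is nonexpansive, $0<\lambda_n\le b<1$, and $\Omega\ne\emptyset$.

**(H2)** $A:C\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitz, with $0<\eta\le\kappa$. The mapping $f:H\to H$ is $l$-Lipschitz, $\mu,\gamma>0$, and $0<\gamma l<\mu\eta$.

**(H3)** $\alpha_n,\beta_{n,m}\ge0$, $\sum_m\beta_{n,m}=1$, $\delta_n\in[0,1]$ and $r_{n,m}>0$. The numbers
$$\vartheta_n=\min_m\beta_{n,m}\min\{1,r_{n,m}\}^2$$
are eventually positive, $\alpha_n/\vartheta_n\to0$, and $\sum\alpha_n=\infty$.

Since $\vartheta_n\le1$, (H3) implies $\alpha_n\to0$. Put
$$V=\mu A-\gamma f,\qquad\sigma=\mu\eta-\gamma l,\qquad L=\mu\kappa+\gamma l.$$
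Then $V$ is $\sigma$-strongly monotone and $L$-Lipschitz on $C$, so (1.2) has a unique solution [23]. Put also
$$\omega_1=\arccos\frac\eta\kappa,\qquad\omega_2=\arcsin\frac{\gamma l}{\mu\kappa},\qquad\psi=\frac\pi2-\omega_1-\omega_2,\qquad\chi=\frac{2\psi}\pi.$$
By (H2), $0<\psi<\pi/2$. Thus $0<\chi<1$ and $p_*=\pi/\psi=2/\chi>2$.

The *numerical data* are the real constants and sequences in (H1)–(H3), together with $N$. The letter $M$ and the symbols $\lesssim$, $O(\cdot)$ refer to constants depending only on these data and on the exponents chosen in a proof.

The size of a problem with starting point $x_1\in H$ is
$$D=\|x_1-x^*\|+\|Vx^*\|.$$
If $D=0$, the iterates are constant. Otherwise, multiplying the inner product, $\varphi$ and all bifunctions by $D^{-2}$ changes neither the iterates nor the numerical data. **In the proofs of upper bounds we therefore take $D=1$.**

Write $J_{m,r}=T_r^{(F_m,\varphi)}$.

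**Lemma 2.1** *Assume* (H1).

(a) (See [2, 3, 24].) *The mapping $J_{m,r}:H\to C$ is firmly nonexpansive, its fixed point set is $\operatorname{MEP}(F_m,\varphi)$, and*
$$\|J_{m,s}x-J_{m,r}x\|\le\frac{|s-r|}r\|x-J_{m,r}x\|.$$
*The mappings $T^{\Theta_i}_{\mu_i}$ are also firmly nonexpansive.*

(b) (See [4].) *The mappings $W_n$ converge pointwise to a nonexpansive $W$ with $\operatorname{Fix}(W)=\bigcap_n\operatorname{Fix}(T_n)$. Moreover, $\|W_nx-Wx\|\le2b^n\|x-x^*\|$.*

(c) *There is $c_0>0$, depending only on the numerical data, such that each $T\in\{G,W,W_n,J_{m,r}\}$ is nonexpansive and satisfies*
$$\|Tx-x^*\|^2\le\|x-x^*\|^2-c_0\|x-Tx\|^2.$$

The estimate in (b) follows by comparing the recursions at level $n+1$. Part (c) holds because $W$ and $W_n$ are $\lambda_1$-averaged and $G$ is a composition of four averaged mappings.

Set
$$S_n=W_nG\bigl(\delta_nW_nGZ_n+(1-\delta_n)Z_n\bigr),\qquad R=\frac1{N+2}\Bigl(G+W+\sum_mJ_{m,1}\Bigr).$$
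Both $S_n:H\to C$ and $R:C\to C$ are nonexpansive and fix $\Omega$.

**Lemma 2.2** *Let $d_n(x)=\|x-x^*\|^2-\|S_nx-x^*\|^2$. Then*
$$\sum_m\beta_{n,m}\|x-J_{m,r_{n,m}}x\|^2+\|Z_nx-GZ_nx\|^2+\|Z_nx-W_nZ_nx\|^2+\|x-S_nx\|^2\lesssim d_n(x).\tag{2.1}$$
*The same holds with $W$ in place of $W_n$. Furthermore, $\operatorname{Fix}(R)=\Omega$. If $x\in C$, $\|x-x^*\|\lesssim1$, $\vartheta_n>0$ and $\bar r_n=\max_mr_{n,m}$, then*
$$\|x-Rx\|\lesssim\sqrt{d_n(x)/\vartheta_n}+b^n,\qquad\|x-S_nx\|\lesssim(1+\bar r_n)\|x-Rx\|^{1/2}+b^n.\tag{2.2}$$

*Proof* Put $z=Z_nx$, $y=\delta_nW_nGz+(1-\delta_n)z$ and $e(w)=\|w-Gw\|^2+\|Gw-W_nGw\|^2$. Convexity of the squared norm and Lemma 2.1 give
$$d_n(x)\ge\sum_m\beta_{n,m}\|x-J_{m,r_{n,m}}x\|^2+c_0\delta_ne(z)+c_0e(y).$$
The first sum dominates $\|x-z\|^2$, and $\|y-z\|^2\le2\delta_ne(z)$. Hence $x,z,y,Gy,S_nx$ lie within $O(\sqrt{d_n(x)})$ of each other. Nonexpansiveness of $G$ and $W_n$ now gives (2.1).

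For each of the $N+2$ mappings $T$ averaged in $R$, Lemma 2.1(c) yields
$$\|x-Tx\|^2\lesssim\|x-x^*\|^2-\|Rx-x^*\|^2\le2\|x-x^*\|\,\|x-Rx\|.$$
Thus $\operatorname{Fix}(R)=\Omega$. Both parts of (2.2) follow from these estimates, Lemma 2.1(b), and the inequality $\|x-J_{m,s}x\|\le(2+s/r)\|x-J_{m,r}x\|$. □

Algorithm (1.1) can be written as
$$x_{n+1}=P_C\Psi_n(x_n),\qquad\Psi_n(x)=S_nx-\alpha_n\bigl(\mu AS_nx-\gamma f(x)\bigr).$$
The next lemma uses only (H2), $\alpha_n\to0$, and the fact that $S_n:H\to C$ is nonexpansive and fixes $x^*$.

**Lemma 2.3** *Let $0<\sigma'<\sigma$. There is $n_*\ge2$ such that, for $n\ge n_*$, we have $\sigma'\alpha_n\le1/2$, the mapping $I-\alpha_n\mu A$ is nonexpansive, and $\Psi_n$ is $(1-\sigma'\alpha_n)$-Lipschitz. Moreover, $\|x_n-x^*\|\lesssim1$, $\|x_{n+1}-S_nx_n\|\lesssim\alpha_n$, and*
$$d_n(x_n)\le\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2+M\alpha_n.\tag{2.3}$$

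*Proof* The Lipschitz constant of $\Psi_n$ is at most
$$\sqrt{1-2\alpha_n\mu\eta+\alpha_n^2\mu^2\kappa^2}+\alpha_n\gamma l\le1-\sigma\alpha_n+\tfrac12\alpha_n^2\mu^2\kappa^2.$$
This gives $n_*$. Since $\Psi_n(x^*)=x^*-\alpha_nVx^*$, induction gives boundedness. The other assertions follow because $S_nx_n\in C$ and $\mu AS_nx_n-\gamma f(x_n)$ is bounded. □

Call $y_0,\dots,y_n\in C$ a *chain* if $\langle Vy_i,y_j-y_i\rangle\ge0$ whenever $i\le j$. For a chain, put $\Phi_{ij}=\langle Vy_j,y_j-y_i\rangle$. Then
$$\sigma\|y_j-y_i\|^2\le\Phi_{ij}\le\langle Vy_i,y_j-y_i\rangle+L\|y_j-y_i\|^2\qquad(i\le j).\tag{2.4}$$

**Lemma 2.4** *Under* (H2), *every chain satisfies*
$$\max_j\Phi_{jn}\lesssim\Phi_{0n},\qquad\sum_{j=1}^n\Phi_{j-1,j}\lesssim n^{1-\chi}\Phi_{0n}.\tag{2.5}$$

*Proof* Since $\langle Vy_0,y_j-y_0\rangle\ge0$, (2.4) gives
$$\Phi_{jn}=\Phi_{0n}-\langle Vy_n,y_j-y_0\rangle\le\Phi_{0n}+\frac L\sigma\sqrt{\Phi_{0n}}\bigl(\sqrt{\Phi_{0n}}+\sqrt{\Phi_{jn}}\bigr).$$
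This proves the first assertion.

For the second, expand
$$q(\xi):=(1-e^{i\xi})^\chi=\sum_{h\ge1}k_h(1-e^{ih\xi}),\qquad|\xi|\le\pi.$$
The binomial coefficients satisfy $k_h>0$, $k_1=\chi$ and
$$\sum_{h>j}k_h=\prod_{m=1}^j(1-\chi/m)\le(j+1)^{-\chi}.$$
For $\xi\ne0$ we have
$$q(\xi)=\operatorname{Re}q(\xi)\,\bigl(1-i\operatorname{sgn}(\xi)\tan\psi_\xi\bigr),\qquad\psi_\xi=\psi-\chi|\xi|/2\in[0,\psi].$$

For finitely supported sequences $u,v:\mathbb Z\to H$, define
$$B(u,v)=\sum_{h\ge1}k_h\sum_j\langle u_j,v_j-v_{j+h}\rangle.$$
Let $\hat v(\xi)=\sum_jv_je^{-ij\xi}$, with values in the complexification of $H$. On such functions use the real inner product
$$(\hat u,\hat v)=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}q(\xi)\operatorname{Re}\langle\hat u(\xi),\hat v(\xi)\rangle\,d\xi,$$
with norm $|\cdot|$. Parseval's identity gives
$$2(\hat u,\hat v)=\sum_{h\ge1}k_h\sum_j\langle u_j-u_{j+h},v_j-v_{j+h}\rangle,\tag{2.6}$$
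$$B(u,v)=(\hat u,\hat v+v'),\qquad v'(\xi)=-i\operatorname{sgn}(\xi)\tan\psi_\xi\,\hat v(\xi).$$
Note that $(\hat v,v')=0$.

Extend the chain by setting $y_j=y_n$ for $j<0$ and for $j>n$. Put
$$v_j=y_j-y_n,\qquad u_j^1=Ay_j-Ay_n,\qquad u_j^2=f(y_j)-f(y_n),\qquad u=\mu u^1-\gamma u^2.$$
We may assume $v\ne0$. Because all $k_h$ are positive, (2.6) and (H2) imply
$$(\hat u^1,\hat v)\ge\eta|\hat v|^2,\qquad|\hat u^1|\le\kappa|\hat v|,\qquad|\hat u^2|\le l|\hat v|.$$
In particular, the component of $\hat u^1$ orthogonal to $\hat v$ has norm at most $\sqrt{\kappa^2-\eta^2}\,|\hat v|$. With $x=|v'|/|\hat v|\le\tan\psi$, we obtain
$$B(u,v)\ge Q(x)|\hat v|^2,\qquad Q(x)=\mu\eta-\mu\sqrt{\kappa^2-\eta^2}\,x-\gamma l\sqrt{1+x^2}.$$
The choice of $\psi$ gives $\cos\psi\,Q(\tan\psi)=\mu\kappa\cos(\omega_1+\psi)-\gamma l=0$. Hence
$$Q(x)\ge\tfrac12\gamma l\cos\psi\,(\tan^2\psi-x^2).$$
Also $\tan^2\psi-\tan^2\psi_\xi\gtrsim|\xi|$ and $\operatorname{Re}q(\xi)\ge\cos\psi\,|1-e^{i\xi}|^\chi$. Since $1+\chi<2$,
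$$B(u,v)\gtrsim\int_{-\pi}^\pi|1-e^{i\xi}|^{1+\chi}\|\hat v(\xi)\|^2\,d\xi\gtrsim\sum_{j=1}^n\|y_j-y_{j-1}\|^2.\tag{2.7}$$

Adding the constant $Vy_n$ to every $u_j$ does not change $B(u,v)$, because $\sum_j(v_j-v_{j+h})=0$. Separating $j<0$ from $j\ge0$ therefore gives
$$B(u,v)=\sum_{j=0}^{n-1}\Phi_{jn}\sum_{h>j}k_h-\sum_{j\ge0}\sum_{h\ge1}k_h\langle Vy_j,y_{j+h}-y_j\rangle.$$
The first sum is $O(n^{1-\chi}\Phi_{0n})$. Every term of the second sum is nonnegative. Keeping only $h=1$ and using (2.7), we get
$$\sum_{j=1}^n\bigl(\|y_j-y_{j-1}\|^2+\langle Vy_{j-1},y_j-y_{j-1}\rangle\bigr)\lesssim n^{1-\chi}\Phi_{0n}.$$
Now apply (2.4). □

In the next lemma, $R:C\to C$ may be any nonexpansive mapping with a fixed point. The point $x^*$ solves (1.2) on $\operatorname{Fix}(R)$, and $\|Vx^*\|\le1$. For $t>0$, the operator $I-R+tV$ is strongly monotone and Lipschitz. By [23], there is a unique $z_t\in C$ with
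$$\langle z_t-Rz_t+tVz_t,y-z_t\rangle\ge0\quad\forall y\in C.\tag{2.8}$$
Equivalently, $z_t=P_C(Rz_t-tVz_t)$. For $0<s\le t$, put $\Phi(t,s)=\langle Vz_s,z_s-z_t\rangle$. For every $x$,
$$\langle Vz_s,x-z_s\rangle=\langle Vz_t,x-z_t\rangle+\langle Vz_s-Vz_t,x-z_t\rangle-\Phi(t,s).\tag{2.9}$$

**Lemma 2.5** *Under* (H2), *the following hold.*

(a) $\|z_t-x^*\|\le1/\sigma$, $\|z_t-Rz_t\|\lesssim t$, *and*
$$t\langle Vz_t,y-z_t\rangle\ge-\|y-Ry\|\,\|y-z_t\|\qquad\forall y\in C.$$

(b) $\sigma\|z_s-z_t\|^2\le\Phi(t,s)\lesssim1$ *for $0<s\le t$.*

(c) *A family of intervals $[s,t]$ with disjoint interiors and $\Phi(t,s)>\varepsilon^2$ has $O(\varepsilon^{-p_*})$ members.*

(d) *If $t/2\le s<t$, the path $u\mapsto z_u$ has length $O(\sqrt{\Phi(t,s)})$ on $[s,t]$.*

*Proof* The last inequality in (a) follows from (2.8) and monotonicity of $I-R$. Taking $y=x^*$ in it gives $\|z_t-x^*\|\le1/\sigma$. Taking $y=Rz_t$ in (2.8) gives $\|z_t-Rz_t\|\le t\|Vz_t\|\lesssim t$.

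Add (2.8) for $(t,y=z_s)$ and for $(s,y=z_t)$. Monotonicity of $I-R$ and strong monotonicity of $V$ yield
$$(t-s)\langle Vz_t,z_s-z_t\rangle\ge s\sigma\|z_s-z_t\|^2.\tag{2.10}$$
Thus points of the path, taken in decreasing order of the parameter, form a chain. This proves (b).

Given $n$ intervals as in (c), apply Lemma 2.4 to their endpoints. It gives $n\varepsilon^2\lesssim(2n)^{1-\chi}$, and so $n\lesssim\varepsilon^{-2/\chi}=\varepsilon^{-p_*}$.

For (d), take $t=u_0>\dots>u_n=s$. Put $\Delta_j=z_{u_j}-z_{u_{j-1}}$ and $\Lambda=\sum_j\|\Delta_j\|$. Since $\sum_j(u_{j-1}-u_j)/u_j\le1$, Cauchy–Schwarz and (2.10) give
$$\sigma\Lambda^2\le\sum_j\langle Vz_{u_{j-1}},\Delta_j\rangle\le\Phi(t,s)+L\Lambda\max_j\|z_{u_j}-z_s\|.$$
The maximum is $O(\sqrt{\Phi(t,s)})$ by (2.4) and (2.5). Hence $\Lambda\lesssim\sqrt{\Phi(t,s)}$. □

## 3 Main results

We begin with arbitrary parameters satisfying (H3).

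**Theorem 3.1** *Assume* (H1)–(H3), *and let $\{x_n\}$ be generated by* (1.1) *from $x_1\in H$. Then $x_n$ converges strongly to the solution $x^*$ of* (1.2).

*Moreover, there are a constant $K$ and a nondecreasing function $h:\mathbb N\to\mathbb N$ with $h(n)>n$, both depending only on the numerical data, with the following property. If $n_{k+1}\ge h(n_k)$ for all $k$, then*
$$\#\bigl\{k:\operatorname{diam}\{x_n:n_k\le n\le n_{k+1}\}>\varepsilon\bigr\}\le K(D/\varepsilon)^{p_*}\qquad\forall\varepsilon>0.\tag{3.1}$$

*Proof* Take $\sigma'=\sigma/2$ in Lemma 2.3, and let $z_t$ be the path of the mapping $R$ from Lemma 2.2.

*Step 1. We compare the iterates with a point of the path.* Fix $0<s<t$ and put $E_n=\|x_n-z_s\|^2$. For $n\ge n_*$,
$$E_{n+1}\le\langle\Psi_n(x_n)-z_s,x_{n+1}-z_s\rangle,\qquad\|\Psi_n(z_s)-z_s+\alpha_nVz_s\|\le\|S_nz_s-z_s\|.$$
Together with Lemma 2.3, these give
$$E_{n+1}\le(1-\sigma'\alpha_n)E_n-2\alpha_n\langle Vz_s,x_{n+1}-z_s\rangle+M\|S_nz_s-z_s\|.$$
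By (2.9), Lemma 2.5(a),(b) and Young's inequality,
$$-\langle Vz_s,x_{n+1}-z_s\rangle\le\frac Mt\|x_{n+1}-Rx_{n+1}\|+M\Phi(t,s)+\frac{\sigma'}4E_{n+1}.$$
Write $d_n=d_n(x_n)$ and suppose $\vartheta_n>0$. Lemmas 2.2 and 2.3 give
$$\|x_{n+1}-Rx_{n+1}\|\lesssim\sqrt{d_n/\vartheta_n}+\alpha_n+b^n.$$
Absorbing the term containing $E_{n+1}$, we obtain
$$E_{n+1}\le\Bigl(1-\frac{\sigma'\alpha_n}2\Bigr)E_n+M\alpha_n\Bigl(\Phi(t,s)+\frac{\sqrt{d_n/\vartheta_n}+\alpha_n+b^n}t\Bigr)+M\|S_nz_s-z_s\|.$$
For $0<\tau\le1$, the term containing $\sqrt{d_n}$ is at most $\tau d_n+M\alpha_n^2/(\tau\vartheta_nt^2)$. By (2.3), the numbers $\tilde E_n=E_n+\tau\|x_n-x^*\|^2$ therefore satisfy
$$\tilde E_{n+1}\le\Bigl(1-\frac{\sigma'\alpha_n}2\Bigr)\tilde E_n+M\alpha_n\Bigl(\Phi(t,s)+\tau+\frac{\alpha_n}{\tau\vartheta_nt^2}+\frac{\alpha_n+b^n}t\Bigr)+M\|S_nz_s-z_s\|.\tag{3.2}$$

*Step 2. We define $h$.* Let
$$t(j)=4^{-j}\Bigl(\sum_{n\le j}(1+\bar r_n)\Bigr)^{-2}.$$
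Let $h(j)$ be the least integer $k>\max\{j,n_*\}$ such that

- $\sum_{n=j}^{k-1}\alpha_n\ge j$ and $b^k\le2^{-j}t(j)$;
- $\vartheta_n>0$ and $\alpha_n\le4^{-j}t(j)^2\vartheta_n$ for all $n\ge k$.

It exists by (H3), and it is nondecreasing in $j$.

*Step 3. We prove* (3.1). Let $k\ge3$, and put
$$j=n_{k-2},\qquad t=t(j),\qquad s=t(n_{k+1}),\qquad\tau=2^{-j}.$$
For $n\ge n_{k-1}$, the second bracket in (3.2) is at most $\Phi(t,s)+4\cdot2^{-j}$. By (2.2) and Lemma 2.5(a),
$$\sum_{n=n_{k-1}}^{n_{k+1}}\|S_nz_s-z_s\|\lesssim\sqrt s\sum_{n\le n_{k+1}}(1+\bar r_n)+b^{n_{k-1}}\lesssim2^{-j}.$$
Iterate (3.2) from $n_{k-1}$. The steps between $n_{k-1}$ and $n_k$ have sum at least $j$, and $j\ge k-2$. Hence
$$\max_{n_k\le n\le n_{k+1}}\|x_n-z_{t(n_{k+1})}\|^2\lesssim\Phi\bigl(t(n_{k-2}),t(n_{k+1})\bigr)+2^{-k}+e^{-\sigma k/4}.\tag{3.3}$$
If block $k$ has diameter greater than $\varepsilon$, then either $k\lesssim1+\log^+(1/\varepsilon)$, or the $\Phi$-term in (3.3) is $\gtrsim\varepsilon^2$. Within each residue class of $k$ modulo $3$, the parameter intervals have disjoint interiors. By Lemma 2.5(c), the second alternative occurs $O(\varepsilon^{-p_*})$ times. Since the orbit is bounded, only $\varepsilon\lesssim1$ needs consideration. This proves (3.1).

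*Step 4. We identify the limit.* If $\{x_n\}$ were not Cauchy, we could choose the $n_k$ so that every block had diameter greater than some fixed $\varepsilon$. This contradicts (3.1). So $x_n\to\bar x$.

The right side of (3.3) tends to zero by Lemma 2.5(c). Hence $z_{t(n_k)}\to\bar x$. Lemma 2.5(a) gives $\bar x\in\operatorname{Fix}(R)=\Omega$ and $\langle V\bar x,y-\bar x\rangle\ge0$ for all $y\in\Omega$. Thus $\bar x=x^*$. □

We next remove the sparseness requirement for the steps
$$\alpha_n=a(n+n_0)^{-\theta},\qquad a>0,\quad0<\theta\le1,\quad n_0\in\{0,1,2,\dots\}.\tag{3.4}$$
We first treat a single nonexpansive mapping, which need not be averaged.

**Theorem 3.2** *Assume* (H2) *and* (3.4). *Let $S:H\to C$ be nonexpansive with a fixed point, and let*
$$x_{n+1}=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_n\mu A)Sx_n].$$
*Define $x^*$ and $D$ using $\Omega=\operatorname{Fix}(S)$. Let $p\ge p_*$; if $\theta=1$, assume also $a\sigma p>1$. Then*
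$$\mathcal N(\varepsilon)\le K(D/\varepsilon)^p\qquad\forall\varepsilon>0,\tag{3.5}$$
*where $K$ depends only on $p,a,n_0,\theta,\eta,\kappa,\mu,\gamma,l$.*

*Proof* After shifting the index, we may assume $\alpha_n=an^{-\theta}$. Choose $\nu\in(1/p,1/2)$, with $\nu<a\sigma$ if $\theta=1$. Choose $p_1\in(1/\nu,p)$. In Lemma 2.3, take $\sigma'$ and $n_*=2^{k_*}$ so that $\sigma'\alpha_n\ge\nu/n$ for $n\ge n_*$. Then
$$\prod_{j=m}^{n-1}(1-\sigma'\alpha_j)\le(m/n)^\nu\qquad(n_*\le m\le n).\tag{3.6}$$

Let $z_t$ be the path of $R=S|_C$. Put $t_k=a2^{-\theta k}$ and $\Phi_k=\Phi(t_k,t_{k+1})$, and define
$$\rho=\min\Bigl\{\theta,\frac{1-2\nu}4,\frac{\nu-1/p_1}2\Bigr\},\qquad w_k=\max\Bigl\{2^{-\rho k},\ \sup_{j\ge0}2^{-\rho|k-j|}\sqrt{\Phi_j}\Bigr\}.$$
Then $t_k\lesssim w_k\lesssim1$ and $w_j\le2^{\rho|k-j|}w_k$. Applying Lemma 2.5(c) at the levels $2^{\rho j}\varepsilon$ and summing over $j\ge0$ gives
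$$\#\{k:w_k>\varepsilon\}\lesssim\varepsilon^{-p_*}.\tag{3.7}$$
Below, $k\ge k_*$.

*Step 1. The iterates follow the path.* We have $z_s=P_C(Sz_s-sVz_s)$ and, by Lemma 2.5(a),
$$\Psi_n(z_s)=Sz_s-\alpha_nVz_s+O(\alpha_ns).\tag{3.8}$$
Hence $e_n=\|x_n-z_{\alpha_n}\|$ satisfies
$$e_{n+1}\le(1-\sigma'\alpha_n)e_n+M\alpha_n^2+\|z_{\alpha_{n+1}}-z_{\alpha_n}\|.$$
By (3.6) and Lemma 2.5(d),
$$e_n\le(2^k/n)^\nu e_{2^k}+Mw_k\qquad(2^k\le n\le2^{k+1}).$$
Since $\rho<\nu$, iteration over $k$ gives $e_n\lesssim w_k$ on this block. Using Lemma 2.5(d) again,
$$\|x_n-z_s\|\lesssim w_k\qquad(2^k\le n\le2^{k+2},\ \ t_{k+3}\le s\le t_{k-1}).\tag{3.9}$$

*Step 2. Sums in the direction of $Vz_{t_k}$ are of second order.* Fix $k$ and put $v_n=\langle Vz_{t_k},x_n-z_{t_k}\rangle$. We claim that, for every integer interval $\mathcal I\subset[2^k,2^{k+2})$,
$$\Bigl|\sum_{n\in\mathcal I}v_{n+1}\Bigr|\lesssim w_k^2\bigl(t_k^{-1}+|\mathcal I|\bigr).\tag{3.10}$$
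Let $s\in\{t_{k-1},t_{k+3}\}$ and $E_n=\|x_n-z_s\|^2$. At most three applications of (2.9), together with (3.9), give
$$\langle Vz_s,x_n-z_s\rangle=v_n+O(w_k^2).$$
Firm nonexpansiveness of $P_C$ gives
$$E_{n+1}\le\langle\Psi_n(x_n)-Sz_s+sVz_s,\ x_{n+1}-z_s\rangle.$$
Using (3.8) and nonexpansiveness of $\Psi_n$, we obtain
$$2(\alpha_n-s)v_{n+1}\le E_n-E_{n+1}+Mt_kw_k^2.$$
For both choices of $s$, the numbers $|\alpha_n-s|$ are monotone in $n$ and comparable to $t_k$. The sign of $\alpha_n-s$ is negative for the first choice and positive for the second. Divide by $|\alpha_n-s|$ and sum by parts, using $E_n\lesssim w_k^2$. The two choices give the two sides of (3.10).

*Step 3. We estimate differences at a fixed lag.* Let $\ell=2^j$ with $0\le j\le k$. Put
$$\Delta_n=x_{n+\ell}-x_n,\qquad g(x)=\mu ASx-\gamma f(x).$$
Since $\Psi_{n+\ell}=\Psi_n+(\alpha_n-\alpha_{n+\ell})g$, firm nonexpansiveness of $P_C$ gives
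$$\|\Delta_{n+1}\|^2\le(1-\sigma'\alpha_n)^2\|\Delta_n\|^2+2Y_n,\tag{3.11}$$
where $Y_n=(\alpha_n-\alpha_{n+\ell})\langle g(x_{n+\ell}),\Delta_{n+1}\rangle$.

For $2^k\le n<2^{k+1}$, (3.9) and Lemma 2.5(a) imply
$$\langle g(x_{n+\ell}),\Delta_{n+1}\rangle=v_{n+\ell+1}-v_{n+1}+O(w_k^2).$$
The numbers $\alpha_n-\alpha_{n+\ell}$ are positive, decreasing and at most $2^{j-k}t_k$. Summation by parts and (3.10) therefore give
$$\Bigl|\sum_{n\in\mathcal I}Y_n\Bigr|\lesssim2^{j-k}w_k^2(1+t_k|\mathcal I|)$$
for every interval $\mathcal I\subset[2^k,2^{k+1})$.

Fix $n'\in(2^k,2^{k+1}]$ and let $\pi_n=\prod_{m=n+1}^{n'-1}(1-\sigma'\alpha_m)^2$ for $2^k\le n<n'$. This sequence increases to $1$, so it is a convex combination of indicators of intervals. Also $\sum_n\pi_n\lesssim1/t_k$. Hence $|\sum_n\pi_nY_n|\lesssim2^{j-k}w_k^2$, and (3.11) yields
$$\|\Delta_{n'}\|^2\le(2^k/n')^{2\nu}\|\Delta_{2^k}\|^2+M2^{j-k}w_k^2.$$
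Iterate this from the block $j'=\max\{j,k_*\}$, where $\|\Delta_{2^{j'}}\|\lesssim w_j$ by (3.9). For $2^k\le n\le2^{k+1}$, we get
$$\|x_{n+2^j}-x_n\|^2\lesssim2^{-2\nu(k-j)}\sum_{m\ge j}2^{-(1-2\nu)(m-j)}w_m^2\lesssim2^{-2\nu(k-j)}w_j^2.\tag{3.12}$$

*Step 4. We count the fluctuations.* Every integer subinterval of $[2^k,2^{k+1}]$ splits into dyadic intervals, with at most two of each length. Consider a family of subintervals $[n,n']$ with disjoint interiors. Minkowski's inequality and (3.12) give
$$\Bigl(\sum\|x_{n'}-x_n\|^{p_1}\Bigr)^{1/p_1}\lesssim\sum_{j=0}^k2^{(k-j)(1/p_1-\nu)}w_j\lesssim w_k.$$
Thus block $k$ contains $O((w_k/\varepsilon)^{p_1})$ fluctuations of size $\varepsilon/3$, and none unless $w_k\gtrsim\varepsilon$. By (3.7), the total number of these short fluctuations is
$$\lesssim\sum_{j\ge0}2^{jp_1}(2^j\varepsilon)^{-p}\lesssim\varepsilon^{-p}.$$

Next consider long fluctuations, for which $\|x_{2^k}-x_{2^{k'}}\|>\varepsilon/3$ with $k<k'$. By (3.9), one of $w_k$, $w_{k'}$, $\sqrt{\Phi(t_k,t_{k'})}$ is then $\gtrsim\varepsilon$. By (3.7) and Lemma 2.5(c), a nonoverlapping family of long fluctuations has $O(\varepsilon^{-p_*})$ members.

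Every index interval starting after $n_*$ splits into at most two short intervals and one long interval. At most $n_*$ fluctuations start earlier. Since $\mathcal N(\varepsilon)=0$ unless $\varepsilon\lesssim1$, this proves (3.5). □

**Theorem 3.3** *Assume* (H1)–(H3) *and* (3.4). *Suppose that*
$$\delta_n=\delta+O(1/n),\qquad\beta_{n,m}=\beta_m+O(1/n),\qquad r_{n,m}=r_m+O(1/n),$$
*with $\beta_m,r_m>0$. Let $p\ge p_*$; if $\theta=1$, assume also $a\sigma p>1$. Then the sequence* (1.1) *satisfies* (3.5), *with $K$ depending only on $p$ and the numerical data.*

*Proof* Define $Z$ and $S$ like $Z_n$ and $S_n$, using $W$ and the limiting parameters. Put $d(x)=\|x-x^*\|^2-\|Sx-x^*\|^2$. By (2.1), $\operatorname{Fix}(S)=\Omega$. Let $\{\bar x_n\}$ be the sequence of Theorem 3.2 for $S$, with $\bar x_1=x_1$. We keep the index shift and the choices of $\nu,\sigma'$ from that proof.

We have
$$Z_nx-Zx=\sum_m\beta_{n,m}(J_{m,r_{n,m}}x-J_{m,r_m}x)+\sum_m(\beta_{n,m}-\beta_m)(J_{m,r_m}x-x).$$
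By Lemma 2.1(a) and (2.1), its norm is $O(\sqrt{d(x)}/n)$. Changing $\delta$ to $\delta_n$ has an effect of the same order, since $\|WGZx-Zx\|\lesssim\sqrt{d(x)}$. Changing $W$ to $W_n$ costs $O(b^n)$ on bounded sets. Thus $e_n=\|x_n-\bar x_n\|$ satisfies
$$e_{n+1}\le(1-\sigma'\alpha_n)e_n+M\bigl(\sqrt{d(\bar x_n)}/n+b^n\bigr).$$

By (2.3), the sum of $d(\bar x_n)$ over $2^k\le n<2^{k+1}$ is $O(2^{k(1-\theta)})$. When the recursion is iterated within this block, the sum of the squared damping factors is $O(2^{k\theta})$. Cauchy–Schwarz and (3.6) give
$$e_n\le(2^k/n)^\nu e_{2^k}+M2^{-k/2}\qquad(2^k\le n\le2^{k+1}).$$
Since $\nu<1/2$, it follows that $e_n\lesssim n^{-\nu}$. Only $O(\varepsilon^{-1/\nu})$ indices therefore have $e_n>\varepsilon/3$, and $1/\nu<p$. An $\varepsilon$-fluctuation of $\{x_n\}$ either has such an index as an endpoint or is an $\varepsilon/3$-fluctuation of $\{\bar x_n\}$. Theorem 3.2 completes the proof. □

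The exponents in these theorems cannot be lowered.

**Theorem 3.4** *Fix numerical data satisfying the restrictions in* (H1)–(H3).

(i) *There is $c_1>0$ with the following property. For every $J\ge1$ and every $h:\mathbb N\to\mathbb N$, there are a problem with these data and $D>0$, and indices $n_0'<\dots<n_J'$ with $n_{k+1}'\ge h(n_k')$, such that*
$$\|x_{n_{k+1}'}-x_{n_k'}\|>c_1DJ^{-1/p_*}\qquad(0\le k<J).$$

(ii) *Suppose that $\delta_n$ converges and $n\sigma\alpha_n\to c\in[0,1)$. Consider all problems in $H=\mathbb R^2$ with these data and $D=1+\sigma$. If $c>0$, the supremum of $\mathcal N(\varepsilon)$ over them is $\gtrsim\varepsilon^{-1/c}$ for small $\varepsilon$. If $c=0$, the supremum of $\mathcal N(1)$ is infinite.*

*Proof* In both parts take $C=H$, let $F_m,\varphi,\Theta_i,B_i$ vanish, and let $T_n=I$ for $n\ge2$. Then (B1) holds, $G=Z_n=I$, $W_n=(1-\lambda_1)I+\lambda_1T_1$ and $\Omega=\operatorname{Fix}(T_1)$.

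(i) Regard $H=L^2((0,\infty);\mathbb C)$ as a real Hilbert space. Define
$$Ax=\kappa e^{i\omega_1}x,\qquad f(x)=-il\,e^{i(\omega_1+\omega_2)}x.$$
These satisfy (H2), and $Vx=\mu\kappa\cos\omega_2\,e^{i(\omega_1+\omega_2)}x$. We use the classical screw line [25]
$$y_t(\xi)=(e^{it\xi}-1)\xi^{-(1+\chi)/2},\qquad0\le t\le1.$$
It satisfies $\|y_u-y_t\|=\|y_1\|\,|u-t|^{1/p_*}$. The formula
$$\int_0^\infty(1-e^{ix\xi})\xi^{-1-\chi}\,d\xi=\frac{\Gamma(1-\chi)}\chi|x|^\chi e^{-i\psi\operatorname{sgn}x}$$
gives, for $0\le t\le u$,
$$\int_0^\infty y_t\,\overline{(y_u-y_t)}\,d\xi=\frac{\Gamma(1-\chi)}\chi e^{i\psi}\bigl(u^\chi-(u-t)^\chi-t^\chi\bigr).$$
Since $\omega_1+\omega_2+\psi=\pi/2$, we get $\langle Vy_t,y_u-y_t\rangle=0$. Consequently, $y_{k/J}$ solves the variational inequality for $V$ on
$$C_k=\operatorname{conv}\{y_{k/J},y_{(k+1)/J},\dots,y_1\}.$$

For $\epsilon_0=1/2$ and $0<\epsilon_{k+1}\le\epsilon_k/2$, put
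$$T^{(k)}=I-\sum_{j=0}^k\epsilon_j(I-P_{C_j}).$$
This mapping is nonexpansive, and its fixed point set is $C_k$. Start from $x_1=0$ and fix a tolerance $\tau=\|y_1\|J^{-1/p_*}/10$.

Suppose that $\epsilon_0,\dots,\epsilon_k$ have been chosen. By Theorem 3.1, the orbit with $T_1=T^{(k)}$ converges to $y_{k/J}$. Choose $n_k'$, respecting the gap condition, at which this orbit is within $\tau$ of $y_{k/J}$. For $k<J$, we have
$$\|T^{(J)}x-T^{(k)}x\|\le2\epsilon_{k+1}\|x-y_1\|.$$
The orbits are uniformly bounded and the iteration maps are Lipschitz. We can therefore choose $\epsilon_{k+1}$ so small that replacing $T^{(k)}$ by $T^{(J)}$ changes the iterate with index $n_k'$ by at most $\tau$, whatever the later choices are.

With $T_1=T^{(J)}$, consecutive selected iterates are at least $6\tau$ apart. Finally, $x^*=y_1$ and $D=(1+\mu\kappa\cos\omega_2)\|y_1\|$. This proves (i).

(ii) Take $H=\mathbb C$ and
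$$Ax=\eta x,\qquad f(x)=lx+\sigma/\gamma,\qquad T_1x=e^{i\omega}x,\qquad x_1=1,$$
with small $\omega>0$. Then $x^*=0$ and $D=1+\sigma$. The mapping $S_n$ is multiplication by $s_n=1+i\lambda_1(1+\delta_n)\omega+O(\omega^2)$, and
$$x_{n+1}=x_n+\sigma\alpha_n(1-x_n)+(1-\alpha_n\mu\eta)(s_n-1)x_n.$$
Put $\tau=\lambda_1(1+\lim\delta_n)\omega$. The orbits are bounded uniformly in $\omega$, so the recursion gives $|x_n-1|\lesssim n\tau$.

Fix $0<t_0<t$. For $t_0\le n\tau\le t$, the recursion is Euler's method with step $\tau$ and local error $o(\tau)$ for
$$X'(u)=iX(u)+\frac cu\bigl(1-X(u)\bigr).$$
The distance between two solutions of this equation is nonincreasing. Letting $\tau\to0$ and then $t_0\to0$, we obtain $x_{\lfloor t/\tau\rfloor}\to X(t)$, where $X(0+)=1$. Explicitly,
$$X(t)=e^{it}\quad(c=0),\qquad X(t)=ct^{-c}e^{it}\int_0^tu^{c-1}e^{-iu}\,du\quad(0<c<1).$$
The last integral tends to $\Gamma(c)e^{-i\pi c/2}\ne0$. Hence $|X(\pi(k+1))-X(\pi k)|$ equals $2$ if $c=0$, and is $\gtrsim k^{-c}$ for large $k$ if $c>0$. Both assertions follow. □

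The case $c=0$ includes $\alpha_n=1/((n+2)\log(n+2))$ with constant positive weights, constant resolvent parameters and $\delta_n=0$. These parameters satisfy the hypotheses of [1]. Thus the function $h$ cannot be omitted from Theorem 3.1.

Theorem 3.1 gives the following rate of metastability.

**Corollary 3.1** *Assume* (H1)–(H3). *Let $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, and put*
$$\tilde g(n)=\max\{h(n),n+g(n)\},\qquad J=\lfloor K(D/\varepsilon)^{p_*}\rfloor.$$
*Then some $n\le\tilde g^{\,J}(1)$, where $\tilde g^{\,J}$ is the $J$-fold iterate, satisfies*
$$\|x_i-x_j\|\le\varepsilon\qquad\forall i,j\in[n,n+g(n)].$$

*Proof* Apply (3.1) with $n_1=1$ and $n_{k+1}=\tilde g(n_k)$. One of the first $J+1$ blocks has diameter at most $\varepsilon$. □

Theorem 3.2 also applies to the iterations of Moudafi [7] and of Halpern and Wittmann [5, 6].

**Corollary 3.2** *Let $T:C\to C$ be nonexpansive with a fixed point, and let $f:C\to C$ be $l$-Lipschitz with $0<l<1$. For $x_1\in C$ and $\alpha_n=a/(n+n_0)\le1$ as in* (3.4), *let*
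$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n.$$
*Put $D=\|x_1-x^*\|+\|x^*-f(x^*)\|$, where $x^*=P_{\operatorname{Fix}(T)}f(x^*)$. If $a(1-l)>\pi^{-1}\arccos l$, then*
$$\mathcal N(\varepsilon)\le K(D/\varepsilon)^{\pi/\arccos l},$$
*with $K$ depending only on $a,n_0,l$. If $f$ is constant and $\alpha_n=1/(n+1)$, then $\mathcal N(\varepsilon)\le K_p(D/\varepsilon)^p$ for every $p>2$.*

*Proof* Apply Theorem 3.2 to $S=TP_C$ and $fP_C$, with $A=I$ and $\eta=\kappa=\mu=\gamma=1$. Then $p_*=\pi/\arccos l$ and $\sigma=1-l$. If $f$ is constant, $l$ may be taken arbitrarily small. □
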